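# LeanPredict: Guaranteeing Correctness by Refusals Takes log log log T Bits of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SafePredict meta-algorithm of Kocak, Ramirez, Erkip and Shasha holds the error rate of the predictions it lets through to a target $\epsilon$ on every data sequence. It refuses only finitely often if the base predictor beats that target. We determine how much a meta-algorithm that knows the current time $T$ must remember to offer these guarantees. Up to a factor $1+o(1)$, the answer is $\log_2 T$ bits with deterministic memory updates. With randomized updates it is $\log_2\log T$ bits if the number of refusals must be finite in expectation, and $\log_2\log\log T$ bits if it must be finite almost surely. One meta-algorithm, *LeanPredict*, attains all three bounds. The lower bounds hold on fixed data sequences, even if the memory is secret, and their main ingredient is a new average-case lower bound for approximate counting. When the data may depend on the memory, we find the exact threshold: $m(T)$ states suffice for the almost sure guarantee if and only if $m(T)/\log\log T\to\infty$.

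## 1 Introduction

A refusing meta-algorithm watches a base predictor and decides, round by round, whether to pass on its prediction. SafePredict [1] does this with two guarantees. The error rate on accepted rounds is asymptotically at most $\epsilon$, whatever the data. If the long-run error rate of the base predictor is below $\epsilon$, the number of refusals is finite, both in expectation and almost surely.

Both guarantees concern the entire past. The meta-algorithm must tolerate a long run of errors when the earlier record pays for it, and must stop when that record is used up. SafePredict keeps the record in one weight, which at a fixed learning rate encodes the cumulative loss exactly.

We ask how much of this record is needed. We count the memory that depends on the data and treat the time as known, as it is when many monitored predictors share one clock. It turns out that finiteness in expectation and almost sure finiteness, which SafePredict obtains together, have exponentially different costs.

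### 1.1 Prior Work

Prediction with refusals goes back to Chow [2]. We use the distribution-free online formulation of Kocak et al. [1], in which refusing is an expert with constant loss $\epsilon$. Even-Dar et al. [3] and Kapralov and Panigrahy [4] showed how to keep the regret to one such expert bounded. We know of no earlier study of the memory that the guarantees of [1] require.

In related problems, a clock makes constant memory sufficient. Cover [5] proved this for testing between two hypotheses on i.i.d. data. Hansen, Ibsen-Jensen and Neyman [6] proved it for near-optimal play in the Big Match with secret memory. For public memory, they showed that $O(\log T)$ states suffice and finitely many do not [7]. In our problem, even secret memory must grow.

Saving memory by random rounding originates with Morris [8] and is also used in [7]. Nelson and Yu [9] determined the space needed for approximate counting without a clock, including its doubly logarithmic dependence on the inverse failure probability. With a clock, Ajtai et al. [10] showed that deterministic approximate counting of $n$ bits needs $n^{\Omega(1)}$ states. Wang [11] proved the optimal bound $\Omega(n)$, even for additive error $n/3$. As Wang notes, the method concerns worst-case behavior and does not cover randomized or average-case counting. We need lower bounds in both settings.

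Our proofs borrow the labeling of states by extreme counts from [10], [11], and the form of a potential function from [11]. Our hard distribution adapts the multiscale construction of Qiao and Valiant [12]. Its analysis uses Drucker's idea [13] that local averages are predictable at most scales. We also use the locking-sequence argument of Blum and Blum [14].

### 1.2 Contributions

1. We determine the memory needed for each of three versions of the guarantee, up to a factor $1+o(1)$ in the number of bits (Theorem 2.1).
2. LeanPredict attains these bounds. Its excess loss is almost surely bounded. If the base predictor and LeanPredict's estimate of its error rate are both accurate from time $s$, it stops refusing by time $s^{1+o(1)}$.
3. We prove an average-case lower bound for approximate counting with a clock. Under one fixed input distribution, every program with $n^{1-\eta}$ states confuses its input, at least half the time, with an input having $\Omega(n)$ fewer ones (Lemma 4.3).
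4. Against adversaries that see the memory, we characterize exactly which numbers of states suffice for the two randomized guarantees (Theorem 5.1).

Section 2 sets up the problem. Section 3 presents LeanPredict. Section 4 proves the lower bounds for randomized updates on fixed sequences. Section 5 treats adaptive adversaries and deterministic updates, and Section 6 concludes.

### 1.3 Notation

Logarithms are natural unless a base is shown.

| Notation | Description | Section |
|---|---|---|
| $l_t,\ L_t,\ \bar l_t$ | Loss, cumulative loss and average loss of the base predictor | 2.1 |
| $w_t$ | Probability of predicting in round $t$ | 2.1 |
| $T^*,\ L_T^*$ | $\sum_{t\le T}w_t$ and $\sum_{t\le T}w_tl_t$ | 2.1 |
| $X_T$ | Excess loss, $L_T^*-\epsilon T^*$ | 2.1 |
| $Z_t,\ m(t)$ | Memory state, and bound on the number of states | 2.1 |
| $g(t)$ | One of $t$, $\log t$, $\log\log t$ | 2.1 |
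| $\bar x$ | Fraction of ones in a binary word $x$ | 2.2 |
| $A_t$ | Rounded estimate of $\bar l_t$ | 3 |

## 2 Problem Setup and Background

### 2.1 Problem Formulation

Fix $\epsilon\in(0,1)$. The base predictor suffers losses $l_t\in[0,1]$. Write $L_t=l_1+\dots+l_t$ and $\bar l_t=L_t/t$.

A meta-algorithm starts in a fixed state $Z_0$. In round $t$ it predicts with a probability $w_t$ determined by $(t,Z_{t-1})$, and refuses otherwise. It then observes $l_t$ and draws $Z_t$ from a distribution determined by $(t,Z_{t-1},l_t)$.

For a nondecreasing function $m$, the meta-algorithm *has memory $m$* if $Z_t$ ranges over a fixed set of at most $m(t)$ states for all large $t$. Our lower bounds use 0-1 losses, which can be realized with constant objects and constant base predictions. Observing those would therefore not help.

As in [1], let
$$T^*=\sum_{t\le T}w_t,\qquad L_T^*=\sum_{t\le T}w_tl_t,$$
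and put $X_T=L_T^*-\epsilon T^*$. These quantities are random when the updates are.

**Definition 2.1.** A meta-algorithm is *valid* if, for every loss sequence, almost surely either $T^*$ stays bounded or $\limsup_T L_T^*/T^*\le\epsilon$.

The *refusal weight* of a set of rounds is the sum of $1-w_t$ over it. The total refusal weight has the same expectation as the number of refusals. Almost surely, one is finite if and only if the other is, by Lévy's lemma below.

**Definition 2.2.** A loss sequence is *good* if $\limsup_t\bar l_t<\epsilon$. We consider three guarantees, each required on every good sequence, and attach a scale $g$ to each.

| Guarantee | Updates | Number of refusals | $g(t)$ |
|---|---|---|---|
| I | deterministic | finite in expectation | $t$ |
| II | randomized | finite in expectation | $\log t$ |
| III | randomized | finite almost surely | $\log\log t$ |

The decision to predict may be randomized in all three cases. SafePredict has deterministic updates. Guarantees II and III correspond to Theorem 3.5 and Corollary 3.5.1 of [1].

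**Theorem 2.1.** *Fix one of the three guarantees. If $m(t)/g(t)\to\infty$, some valid meta-algorithm with memory $m$ provides it. Conversely, if a valid meta-algorithm with memory $m$ provides it, then $m(t)\ge g(t)^{1-o(1)}$. The optimal memory is therefore $(1+o(1))\log_2 g(t)$ bits.*

The theorem follows from Corollary 3.4.1, Theorem 4.1 and Corollary 5.2.1.

We also consider *adversaries*, which choose $l_t$ as a function of the earlier losses and of $Z_0,\dots,Z_{t-1}$. An adversary is *good* if there are constants $t_0$ and $\Delta>0$ such that $\bar l_t\le\epsilon-\Delta$ for all $t\ge t_0$ in every play. Validity and the guarantees *against adversaries* are defined by replacing sequences with adversaries above.

### 2.2 Branching Programs and Martingales

A *program* of length $n$ and width $W$ reads a word $x\in\{0,1\}^n$ from left to right. It starts in a fixed state and has at most $W$ possible states after each letter. Its transitions may depend on the position and may be randomized. We write $|x|$ for the number of ones in $x$, and $\bar x=|x|/n$.

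We use two standard results.

*Freedman's inequality* [15]. Suppose a martingale with $N_0=0$ has increments bounded by $b$ in absolute value and total conditional variance at most $v$. Then
$$\Pr\big(\max_t|N_t|\ge z\big)\le 2\exp\big(-z^2/(2v+2bz/3)\big).$$

*Lévy's lemma* [16, Theorem 12.15]. Let events $E_k$ be adapted to a filtration $(\mathcal F_k)$. Almost surely, infinitely many $E_k$ occur if and only if $\sum_k\Pr(E_k\mid\mathcal F_{k-1})=\infty$.

## 3 Reliable Prediction with Little Memory

LeanPredict stores an estimate $A_t$ of the average loss and one of three modes: OFF, TRIAL or ON.

The estimate lies on the grid $\{0,1/r_t,\dots,1\}$, where the *resolution* $r_t$ is a nondecreasing sequence of powers of two. Starting from $A_0=0$, set
$$A_t=\operatorname{round}\big(A_{t-1}+(l_t-A_{t-1})/t\big).\tag{1}$$
For Guarantee I we round to a nearest grid point. Otherwise we round at random to one of the two neighboring grid points, preserving the mean.

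The second parameter is a nonincreasing positive *tolerance* $\gamma_t\to0$. Let
$$\sigma=\sup\{t:|A_t-\bar l_t|>\gamma_t\},\qquad \sup\emptyset=0.$$
Section 3.3 chooses the parameters so that $\sigma$ is finite.

The modes follow a fixed schedule. Put $Q(t)=\min\{\gamma_t^{-1/3},\sqrt{\log t}\}$. Choose an integer $\tau_0$ with $q_0=\lfloor Q(\tau_0)\rfloor\ge3$, and define
$$q_j=\min\{q_{j-1}+1,\lfloor Q(\tau_{j-1})\rfloor\},\qquad \tau_j=\big\lceil\tau_{j-1}^{1+3/q_j}\big\rceil.$$
*Stage $j$* consists of the rounds $\tau_{j-1}<t\le\tau_j$. The sequence $q_j$ is nondecreasing and unbounded, and
$$\gamma_{\tau_{j-1}}\le q_j^{-3},\qquad \tau_{j-1}\ge e^{q_j^2},\qquad \tau_j\ge2\tau_{j-1},\qquad q_j\le 2q_{j-1}.\tag{2}$$
Finally, let $\epsilon_j=\epsilon-10/q_j$ and
$$u_j(t,a)=q_j^2(\epsilon_j-a)+q_j\log(t/\tau_j).$$

> **Algorithm 1: LeanPredict**
>
> Through round $\tau_0$, stay OFF, refuse, and update $A_t$. In round $t$ of stage $j$:
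>
> 1. If $t$ is the first round of the stage, promote the mode one step: OFF becomes TRIAL, TRIAL becomes ON, and ON stays ON.
> 2. If $A_{t-1}>\epsilon-21/q_j$, raise an *alarm* and set the mode to OFF.
> 3. Predict with probability $w_t$, equal to $0$ in mode OFF, $\min\{1,e^{u_j(t-1,A_{t-1})}\}$ in mode TRIAL, and $1$ in mode ON.
> 4. Observe $l_t$ and update $A_t$ by (1).

In mode TRIAL this is an exponential weight, as in SafePredict, with learning rate about $q_j^2/t$. Its prior factor $(t/\tau_j)^{q_j}$ covers a very large range, but it comes from the clock and need not be stored.

### 3.1 Validity

**Theorem 3.1.** *If $\sigma<\infty$, then $\sup_TX_T<\infty$. If $\sigma<\tau_0$, then $X_T\le2/\tau_0$ for all $T$.*

We first bound the excess loss during a trial. Let $\Psi(u)=e^u$ for $u\le0$ and $\Psi(u)=1+u$ for $u\ge0$. For a fixed stage $j$, put
$$\Phi_t=t\,q_j^{-2}\,\Psi\big(u_j(t,\bar l_t)\big).$$

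**Lemma 3.2.** *If round $t>\sigma+1$ of stage $j$ is played in mode TRIAL, then $w_t(l_t-\epsilon)\le\Phi_{t-1}-\Phi_t$.*

*Proof.* Write $q=q_j$, $u=u_j(t-1,\bar l_{t-1})$ and $u'=u_j(t,\bar l_t)$. Then
$$tq^{-2}(u'-u)=\bar l_{t-1}-l_t+\frac tq\log\frac t{t-1},$$
and the last term lies in $[0,2/q]$. By (2), $|u'-u|\le2q^2/t\le1/q$ and $|u-u_j(t-1,A_{t-1})|\le1/q$.

We have $\Psi'(v)=\min\{1,e^v\}$, whose logarithm is 1-Lipschitz. So every $\zeta$ between $u$ and $u'$ satisfies
$$|\Psi'(\zeta)-w_t|\le(e^{2/q}-1)w_t\le 3w_t/q.$$

There was no alarm, so $\bar l_{t-1}\le\epsilon_j$. Hence
$$\Psi(u)=\Psi'(u)(1+u^+)\le\Psi'(u)\big(1+q^2(\epsilon_j-\bar l_{t-1})\big).$$
By the mean value theorem, for some such $\zeta$,
$$\begin{aligned}\Phi_t-\Phi_{t-1}&=q^{-2}\Psi(u)+tq^{-2}\big(\Psi(u')-\Psi(u)\big)\\&\le\Psi'(u)\big(q^{-2}+\epsilon_j-\bar l_{t-1}\big)+\Psi'(\zeta)\big(\bar l_{t-1}-l_t+2/q\big).\end{aligned}$$
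Both brackets in the last line have absolute value at most 1. That line is therefore at most $w_t(\epsilon_j-l_t+9/q)\le w_t(\epsilon-l_t)$. ∎

*Proof of Theorem 3.1.* A *run* is a maximal interval of rounds not played in mode OFF. Each run starts in mode TRIAL at the beginning of some stage $j$. Suppose $\tau_{j-1}>\sigma$. We show that every initial part of the run has excess loss at most $1/\tau_{j-1}$.

During the trial this follows from Lemma 3.2, because $\Phi_t\ge0$ and
$$\Phi_{\tau_{j-1}}\le\tau_{j-1}e^{q_j^2}(\tau_{j-1}/\tau_j)^{q_j}\le1/\tau_{j-1}.$$

Now let the run reach round $t$ of a stage $i>j$. Since $\Psi(u)\ge u$, we have $\Phi_{\tau_j}\ge\epsilon_j\tau_j-L_{\tau_j}$. The excess loss of the run through round $t$ is thus at most
$$\frac1{\tau_{j-1}}-\Phi_{\tau_j}+L_t-L_{\tau_j}-\epsilon(t-\tau_j)\le\frac1{\tau_{j-1}}+\frac{10\tau_j}{q_j}+L_t-\epsilon t.$$
There was no alarm in round $t$, so $\bar l_t\le A_{t-1}+q_i^{-3}+1/t\le\epsilon-20/q_i$. By (2),
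$$L_t-\epsilon t\le-20t/q_i\le-10\tau_{i-1}/q_{i-1}\le-10\tau_j/q_j.$$
This proves the claim. At most one run starts in each stage, so these runs contribute at most $\sum_j1/\tau_{j-1}\le2/\tau_0$.

If $\sigma<\tau_0$, there are no other runs. If $\sigma<\infty$, there are finitely many others. Each is either finite or eventually stays ON, in which case $L_t-\epsilon t\le0$ for all large $t$. In both cases its contribution is bounded above. ∎

### 3.2 Efficiency

**Theorem 3.3.** *Suppose $\sigma<\infty$ and $\bar l_t\le\epsilon-\Delta$ for all $t\ge t_0$. There is a constant $t_\Delta$, depending only on $\Delta$ and the schedule, such that LeanPredict never refuses after round $s^{1+o(1)}$, where $s=\max\{t_0,t_\Delta,\sigma+1\}$. The $o(1)$ term is a deterministic function of $s$.*

*Proof.* Let $t_\Delta=\tau_{i-1}$ for the first $i$ with $22/q_i\le\Delta$. Then no alarm occurs after round $s$. Let $j$ be the least index with $\tau_j\ge s$. After two promotions the mode is ON, so there are no refusals after round $\tau_{j+1}$. Since $\log\tau_{j+1}/\log\tau_{j-1}\to1$, we have $\tau_{j+1}=s^{1+o(1)}$. ∎

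### 3.3 Choosing the Resolution

**Lemma 3.4.** *Suppose $r_t/g(t)\to\infty$. The tolerance can be chosen so that, uniformly over adversaries, $\sigma=0$ in case I, $\Pr(\sigma\ge t)=O(t^{-3})$ in case II, and $\Pr(\sigma\ge t)\to0$ in case III.*

*Proof.* Let $e_s$ be the rounding error in round $s$. Then $|e_s|\le1/r_s$, and (1) gives
$$tA_t-L_t=\sum_{s\le t}se_s.$$
In case I it follows that $|A_t-\bar l_t|\le t^{-1}\sum_{s\le t}s/r_s\to0$.

In cases II and III the $e_s$ are martingale differences. The grids are nested, so the number rounded in round $s$ is within $1/s$ of the grid point $A_{s-1}$. The conditional variance of $e_s$ is therefore at most $1/(sr_s)$.

Fix $N=2^k$, and put $r=r_{\lceil\sqrt N\rceil}$ and $y=(g(N)/r)^{1/4}$. Since $g(\sqrt N)\ge g(N)/2$ for large $N$, we have $y\to0$.

The terms with $s\le\sqrt N$ sum to at most $\sqrt N$ in absolute value, because $|sA_s-L_s|\le s$. The terms with $\sqrt N<s\le2N$ are bounded by $2N/r$ and have total conditional variance at most $4N^2/r$. For large $N$, Freedman's inequality with $z=2Ny$ gives
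$$\Pr\Big(\max_{N\le t\le2N}|A_t-\bar l_t|>2y+N^{-1/2}\Big)\le2e^{-y^2r/3}=2e^{-g(N)/(3y^2)}.$$
This is eventually at most $N^{-3}$ in case II and at most $k^{-2}$ in case III.

In each case, take for $\gamma_t$ a nonincreasing sequence that dominates these error bounds and tends to zero. Summing over $k$ finishes the proof. ∎

**Corollary 3.4.1.** *If $m(t)/g(t)\to\infty$, then LeanPredict can be run with memory $m$ so that it is valid and provides the corresponding guarantee, also against adversaries. For any $\beta>0$, a sufficiently large $\tau_0$ gives $\Pr(\sup_TX_T\le\beta)\ge1-\beta$.*

*Proof.* Let $r_t$ be the largest power of two not exceeding $\max\{1,m(t)/6\}$. For large $t$ the number of states is $3(r_t+1)\le m(t)$. Apply Lemma 3.4 and Theorems 3.1 and 3.3. In case II, the number of refusals is $O(s^2)$ and $\mathbb Es^2<\infty$. ∎

## 4 Memory Needed on Fixed Sequences

We now show that LeanPredict uses essentially the fewest bits possible.

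**Theorem 4.1.** *If a valid meta-algorithm with memory $m$ provides Guarantee II or III, then $m(t)\ge g(t)^{1-o(1)}$. This holds even if it can reread all its random bits for free. In case III, it is enough to assume that $T^*/T\to1$ almost surely on good sequences.*

The proof has two ingredients. Section 4.1 builds loss sequences that force the meta-algorithm to count. Section 4.2 shows that a small program cannot count well enough.

### 4.1 Safe and Unsafe Tests

Fix $\delta\in(0,1]$. Put $\theta=\delta/10$ and $c=2/\epsilon+3/(1-\epsilon)+2$, and let $R\ge c/\theta$ be a power of two. For $k\ge1$ define
$$D_k=R^k,\qquad a_k=\lceil2D_k/\epsilon\rceil,\qquad b_k=\lfloor cD_k\rfloor,$$
and let $b_0=0$. Note that $b_{k-1}\le\theta D_k$.

A *test* of index $k$ occupies the rounds $(b_{k-1},b_k]$. It is specified by a word $x\in\{0,1\}^n$, where $n$ divides $D_k$, and a *level* $y\in[-1,2]$. Its losses are as follows.

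- The rounds $(a_k-D_k,a_k]$ spell out $x$, with each letter repeated $D_k/n$ times.
- The next $\lfloor(2-y)D_k/(1-\epsilon)\rfloor$ rounds, called the *probe*, have loss 1.
- All other rounds have loss 0.

The test is *safe* if $y=\bar x+\delta$ and *unsafe* if $y=\bar x-\delta$. Consider the refusal weight from the start of the test to the end of its probe. A safe test *stalls* if this weight exceeds $\theta D_k$. An unsafe test *passes* if it is at most $2\theta D_k$.

**Lemma 4.2.** *For a loss sequence made of tests, the following hold.*

1. *If all tests of index at least $k_0$ are safe, then $\bar l_t\le\epsilon-\delta/(2c)$ for all $t\ge a_{k_0}$.*
2. *If infinitely many tests stall, then $\liminf T^*/T\le1-\theta/c$.*
3. *If infinitely many unsafe tests pass, then $T^*\to\infty$ and $\limsup L_T^*/T^*>\epsilon$.*

*Proof.* Write $D=D_k$. While the word is spelled out, $L_t-\epsilon t\le(\theta-1)D$. During the probe this quantity increases, and at the last round $T$ of the probe,
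$$(\bar x-y)D-2\le L_T-\epsilon T\le(\bar x-y+\theta)D.$$
In a safe test, $L_t-\epsilon t\le-\delta D/2$ throughout the word and the probe, where $t\le cD$. Zero losses never increase $\bar l_t$. This proves part 1.

Part 2 follows from $T\le cD$.

If an unsafe test passes, the refusal weight of all rounds up to $T$ is at most $3\theta D$. Hence $X_T\ge\delta D-2-3\theta D=0.7\,\delta D-2$. Since $X_T\le T^*\le cD$, part 3 follows. ∎

To treat both guarantees together, put $G_k=D_k$ in case II and $G_k=k$ in case III. In both cases $g(b_k)=\log G_k+O(1)$. Call a set $\mathcal K$ of indices *large* if it is infinite in case II, and if $\sum_{k\in\mathcal K}1/k=\infty$ in case III.

Suppose $f$ is nondecreasing and $m(t)\le f(g(t))$ for infinitely many $t$. Then
$$\{k:\ m(b_k)\le f(2\log G_k)\}\ \text{ is large.}\tag{3}$$
Indeed, take such a $t\in[b_K,b_{K+1})$ with $K$ large. Since $m$ is nondecreasing, the set contains $K$ in case II and every $k\in[K/2,K]$ in case III.

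### 4.2 Twins

Two words are *twins* for a deterministic program if they lead to the same final state.

**Lemma 4.3 (Twin lemma).** *For every $\eta\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. For all large $n$ there is a random word $x\in\{0,1\}^n$ such that, for every deterministic program of width at most $n^{1-\eta}$,*
$$\Pr\big(x\text{ has a twin }x'\text{ with }\bar x'\le\bar x-\kappa\big)\ge1/2.$$

*Proof.* Choose an integer $B\ge16$ with $31B^{-\eta/4}\le\eta/16$. Put
$$\kappa=\frac{\eta}{4000B^3},\qquad J=\lfloor(1-\eta/2)\log_Bn\rfloor,\qquad H=\lceil\sqrt{BJ}\,\rceil,\qquad h_j=HB^j.$$
For large $n$ we have $4h_J\le n/2$ and $n^{1-\eta}\le B^{(1-\eta/2)J}$.

Let the variables $\xi_{j,i}$ be independent and uniform on $[-1,1]$. Let $p_s$ be the number
$$\frac12+\frac1H\sum_{j=1}^J\xi_{j,\lceil s/h_j\rceil}$$
clipped to $[0,1]$. Set $S_t=p_1+\dots+p_t$ and $x_t=\lfloor S_t\rfloor-\lfloor S_{t-1}\rfloor$.

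Fix a program. Let $\mu_t$ be the least number of ones in a word of length $t$ that reaches the same state as $x_1\dots x_t$. It takes values in a deterministic set $\Lambda_t$ of at most $n^{1-\eta}$ integers. Since $\mu_{t+1}\le\mu_t+x_{t+1}$, the *deficit*
$$d_t=\lfloor S_t\rfloor-\mu_t$$
is nondecreasing, with $d_0=0$. It suffices to prove that $\Pr(d_n<\kappa n)\le1/2$.

We examine the pairs $(t,j)$ with $n/2<t\le n$ and $1\le j\le J$. There are at least $nJ/2$ of them.

*Step 1: a small set is concentrated at many scales.* A *$j$-cell* is an interval $[iB^j,(i+1)B^j)$ with $i\in\mathbb Z$. Call a $(j-1)$-cell *heavy* at time $t$ if it meets $\Lambda_t$ and holds at least a fraction $B^{-(1-\eta/4)}$ of the points of $\Lambda_t$ in the surrounding $j$-cell. Each $j$-cell contains at most $B^{1-\eta/4}$ heavy $(j-1)$-cells. Call the pair $(t,j)$ *heavy* if $\mu_t$ lies in a heavy $(j-1)$-cell.

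Let $N_j$ count the points of $\Lambda_t$ in the $j$-cell of $\mu_t$. Then
$$1=N_0\le N_1\le\dots\le N_J\le B^{(1-\eta/2)J},$$
and $N_j>B^{1-\eta/4}N_{j-1}$ whenever $(t,j)$ is not heavy. This can happen for at most $J(1-\eta/2)/(1-\eta/4)\le(1-\eta/4)J$ values of $j$. So, for every input, at least a fraction $\eta/4$ of the pairs are heavy.

*Step 2: a small deficit is predictable at most scales.* Call $(t,j)$ *regular* if
$$|d_t-2d_{t-2h_j}+d_{t-4h_j}|\le B^{j-1}.\tag{4}$$
Suppose $d_n<\kappa n$. We show that at most a fraction $\eta/8$ of the pairs are irregular.

Define $\tilde d_0=0$ and $\tilde d_t=\min\{\tilde d_{t-1}+1,d_t\}$. The increments $v_t$ of $\tilde d$ lie in $\{0,1\}$ and sum to at most $\kappa n$. Also, $v_t=1$ whenever $\tilde d_t\ne d_t$. Thus at most $3\kappa nJ$ pairs involve, in (4), a time at which $d$ and $\tilde d$ differ.

Extend $v$ by zero to $\mathbb Z$. For the other pairs, the second difference in (4) is the convolution $(v*k_{2h_j})(t)$, where $k_h=\mathbf 1_{[0,h)}-\mathbf 1_{[h,2h)}$. For $0<|\nu|\le\pi$, the Fourier transform satisfies
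$$\frac{|\hat k_h(\nu)|}h=\frac{|1-e^{ih\nu}|^2}{h\,|1-e^{i\nu}|}\le\min\Big\{h|\nu|,\frac{2\pi}{h|\nu|}\Big\}.$$
Summing the squares over $h=2h_1,\dots,2h_J$ gives two geometric series, with total at most $4\pi/(1-B^{-2})<13$. By Parseval's identity,
$$\sum_{j,t}\Big|\frac{(v*k_{2h_j})(t)}{2h_j}\Big|^2\le13\sum_tv_t^2\le13\kappa n.$$
Each remaining irregular pair contributes at least $(2HB)^{-2}$ to this sum. Since $H^2\le4BJ$, there are at most $208B^3\kappa nJ$ of them. The irregular fraction is at most $2(3+208B^3)\kappa\le\eta/8$.

*Step 3: a pair is rarely both heavy and regular.* Fix $(t,j)$. The positions $(t-2h_j,t]$ contain a complete block of $h_j$ positions sharing one variable $\xi=\xi_{j,i}$. Condition on all the other variables. This fixes the input up to position $t-2h_j$, and hence fixes
$$\hat d=2d_{t-2h_j}-d_{t-4h_j}.$$

Call a position $s$ of the block *free* if $|H^{-1}\sum_{j'\ne j}\xi_{j',\lceil s/h_{j'}\rceil}|\le1/4$. By Chebyshev's inequality, a position fails to be free with probability at most $16/(3B)$. By Markov's inequality, at least half of the block is free except with probability at most $11/B$. This event does not depend on $\xi$. Assume that it holds.

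Since $H\ge4$, no value of $\xi$ causes clipping at a free position. So $S_t$ is an increasing function of $\xi$ with slope between $B^j/2$ and $B^j$. Conditionally, $S_t-\hat d$ has density at most $B^{-j}$ and lies in an interval of length at most $2B^j$.

If the pair is regular, then $|S_t-\hat d-\mu_t|\le1+B^{j-1}\le2B^{j-1}$. This confines $\mu_t$ to a fixed interval of length $3B^j$, which meets at most four $j$-cells. If the pair is also heavy, then $S_t-\hat d$ lies within $2B^{j-1}$ of one of at most $4B^{1-\eta/4}$ fixed cells of length $B^{j-1}$. That set has measure at most $20B^{j-\eta/4}$. Therefore
$$\Pr\big((t,j)\text{ is heavy and regular}\big)\le20B^{-\eta/4}+11/B\le\eta/16.$$

On the event $d_n<\kappa n$, Steps 1 and 2 make at least a fraction $\eta/8$ of the pairs both heavy and regular. By Markov's inequality, that event has probability at most $1/2$. ∎

### 4.3 From Twins to Refusals

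*Proof of Theorem 4.1.* Suppose a valid meta-algorithm has $m(t)\le g(t)^{1-2\eta}$ for infinitely many $t$, where $0<\eta<1/2$. Use tests with $\delta=\kappa/2$, where $\kappa$ comes from Lemma 4.3.

Let $n_k$ be the largest power of two not exceeding $\log_2G_k$, so that $2^{-n_k}\ge1/G_k$. By (3), there is a large set $\mathcal K$ of indices for which $m(b_k)\le n_k^{1-\eta}$. We discard finitely many indices so that Lemma 4.3 and the memory bound apply. At indices outside $\mathcal K$ we use any safe test.

Let $\omega$ denote all the randomness of the meta-algorithm. Take a list $\pi$ of tests with indices $1,\dots,k-1$, where $k\in\mathcal K$. Let $U(\pi)$ be the set of $\omega$ for which *some* safe test with a word of length $n_k$ would stall if appended to $\pi$.

*Claim: if $\Pr(U(\pi))\le1/2$, some unsafe test appended to $\pi$ passes with probability at least $1/4$.*

Fix $\omega\notin U(\pi)$. While the word is spelled out, the meta-algorithm acts as a deterministic program of width at most $n_k^{1-\eta}$. Suppose $x$ has a twin $x'$ with $\bar x'\le\bar x-2\delta$, and append the unsafe test with word $x$.

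Before its probe, this test agrees with the safe test for $x$, so that part has refusal weight at most $\theta D_k$. Its probe starts at the same time and in the same state as the probe of the safe test for $x'$. It is also no longer than that probe, because $\bar x-\delta\ge\bar x'+\delta$. So it too has refusal weight at most $\theta D_k$, and the test passes.

Now draw $x$ from Lemma 4.3, independently of $\omega$. The test passes with probability at least $1/4$, so some fixed $x$ does as well. This proves the claim.

It follows that there is a list $\pi_0$ such that
$$\Pr(U(\pi))>1/2\tag{5}$$
for every extension $\pi$ of $\pi_0$ by safe tests that ends just before an index in $\mathcal K$. Otherwise we could alternate forever between appending safe tests and appending an unsafe test given by the claim. By Fatou's lemma, infinitely many unsafe tests would then pass with probability at least $1/4$. By Lemma 4.2, this contradicts validity.

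We now extend $\pi_0$ by safe tests forever. Every such extension is a good sequence.

*Case II.* At each $k\in\mathcal K$, (5) and a union bound give a word whose test stalls with probability at least $2^{-n_k}/2\ge1/(2D_k)$. Append that test. It adds at least $\theta/2$ to the expected refusal weight, so the expected number of refusals is infinite.

*Case III.* At each $k\in\mathcal K$, choose a uniformly random word, independently of everything else. Let $U_k$ be the event $\omega\in U(\pi)$, where $\pi$ is the list of earlier tests. Given $\omega$ and $\pi$, test $k$ stalls with probability at least $\mathbf 1_{U_k}/k$.

With sums running over the indices of $\mathcal K$ after $\pi_0$, consider
$$\frac{\sum_{k\le K}\mathbf 1_{U_k}/k}{\sum_{k\le K}1/k}.$$
This ratio lies in $[0,1]$ and has mean above $1/2$ by (5), so it cannot tend to zero almost surely. The denominator diverges, hence so does the numerator with positive probability.

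By Lévy's lemma, infinitely many tests stall with positive probability. By Fubini's theorem, the same holds for some fixed choice of words. On that good sequence, $\liminf T^*/T<1$ with positive probability. ∎

## 5 Adaptive Adversaries

When the losses may depend on the state, the condition of Corollary 3.4.1 is also necessary.

**Theorem 5.1.** *Consider Guarantee II or III. Some meta-algorithm with memory $m$ is valid and provides this guarantee against adversaries if and only if $m(t)/g(t)\to\infty$.*

The following lemma replaces the twin lemma. An *adaptive input* chooses each letter after seeing the states of the program so far.

**Lemma 5.2.** *Let $0<\lambda\le1$ and $\delta=\lambda/200$, and let $n$ be a sufficiently large multiple of 4. Consider a randomized program of length $n$ and width at most $n/8$, with an output $Y\in[0,2]$ determined by its final state. If*
$$\Pr(Y>\bar x+\delta)\le e^{-2\lambda n}$$
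*for every adaptive input, then $\mathbb E[\bar x-Y]\ge2\delta$ for some adaptive input.*

*Proof.* Label the states backwards by $\phi_n=nY$ and
$$e^{\lambda\phi_t(z)}=\max_{b\in\{0,1\}}e^{-\lambda b}\,\mathbb E\big[e^{\lambda\phi_{t+1}(Z_{t+1})}\mid Z_t=z,\ x_{t+1}=b\big].\tag{6}$$
All labels lie in $[0,2n]$. The initial label $\phi_0$ satisfies
$$e^{\lambda\phi_0}=\max\mathbb Ee^{\lambda n(Y-\bar x)}\le e^{\lambda\delta n}+1,$$
where the maximum is over adaptive inputs. Thus $\phi_0\le2\delta n$ for large $n$.

Let $\mathcal C$ be the class of functions $F(s)=f(e^{\lambda s})$ with $f$ concave and nondecreasing on $(0,\infty)$. Put $F_n(s)=s$. Given $F_{t+1}$, let
$$\tilde F_t(s)=\min\{F_{t+1}(s),\ F_{t+1}(s+1)-1\}.$$
Call $0$, $3n$ and the values of $\phi_t$ *nodes*. Obtain $F_t$ from $\tilde F_t$ by interpolating between consecutive nodes, linearly in the variable $e^{\lambda s}$. Shifts, minima and chords preserve $\mathcal C$. Hence $F_t\in\mathcal C$ and $F_t\le\tilde F_t$, with equality at the nodes.

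Let the input choose a letter $b$ that minimizes $F_{t+1}(\phi_t(Z_t)+b)-b$. By Jensen's inequality and (6),
$$\mathbb E\big[F_{t+1}(\phi_{t+1}(Z_{t+1}))\mid Z_t\big]-b\le F_{t+1}(\phi_t(Z_t)+b)-b=F_t(\phi_t(Z_t)).$$
Taking expectations and summing over $t$ gives
$$n\,\mathbb E[\bar x-Y]\ge\Gamma-\phi_0,\qquad\text{where }\Gamma=\phi_0-F_0(\phi_0).\tag{7}$$

It remains to bound $\Gamma$ from below. For integers $i\ge0$, put $\Gamma_t(i)=\phi_0+i-F_t(\phi_0+i)$. Then $\Gamma_n=0$ and
$$\Gamma_{t-1}(i)\ge\max\{\Gamma_t(i),\Gamma_t(i+1)\}.\tag{8}$$
In particular, $0\le\Gamma_t(i)\le\Gamma$ for $0\le i\le t$.

Fix $n/2\le t<n$. Consider the $n/4$ open intervals $(\phi_0+i,\phi_0+i+2)$ with $i=0,2,\dots,n/2-2$. At least $n/8$ of them contain no node. On each of these, $F_t$ is affine in $e^{\lambda s}$, so its two unit increments are $d$ and $e^\lambda d$ for some $d$. The corresponding increments of $\Gamma_t$ satisfy
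$$|1-d|+|1-e^\lambda d|\ge1-e^{-\lambda}\ge\lambda/2.$$
The total variation of $\Gamma_t$ on $\{0,\dots,n/2\}$ is therefore at least $\lambda n/16$. Its positive increments there sum to at least $(\lambda n/16-\Gamma)/2$.

Let $\Sigma_t=\sum_{0\le i<n/2}\Gamma_t(i)$. By (8), $\Sigma_{t-1}-\Sigma_t\ge(\lambda n/16-\Gamma)/2$. Summing over $n/2\le t<n$ gives
$$\frac n2\,\Gamma\ge\Sigma_{n/2-1}\ge\frac n4\Big(\frac{\lambda n}{16}-\Gamma\Big).$$
Thus $\Gamma\ge\lambda n/48>4\delta n$, and (7) completes the proof. ∎

*Proof of Theorem 5.1.* Sufficiency is Corollary 3.4.1. For necessity, suppose a meta-algorithm is valid against adversaries and $m(t)\le Cg(t)$ for infinitely many $t$, where $C\ge1$.

Put $\lambda=1/(64C)$ and use tests with $\delta=\lambda/200$. Let $n_k$ be the least power of two that is at least $16C\log G_k$, and let $\alpha_k=1/(2G_k)$. Then $2\alpha_k\le e^{-2\lambda n_k}$. By (3), there is a large set $\mathcal K$ of sufficiently high indices for which $m(b_k)\le n_k/8$ and $\alpha_k\le\delta/4$.

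Our adversary plays safe tests outside $\mathcal K$. For $k\in\mathcal K$, it decides just before the word begins. If some adaptive word makes the safe test stall with conditional probability at least $\alpha_k$, it plays that test.

Otherwise, we construct an unsafe test that passes with conditional probability at least $\delta/4$. For a state $z$ at time $a_k$, consider the levels $y\in[0,2]$ whose probe, started from $z$, has refusal weight at most $\theta D_k$ with probability at least $1/2$. These levels form an interval ending at 2. Let $Y(z)$ be its infimum.

If $Y>\bar x+\delta$, the safe test stalls with probability at least $1/2$. Hence every adaptive word satisfies
$$\Pr(Y>\bar x+\delta)\le2\alpha_k\le e^{-2\lambda n_k}.$$
Lemma 5.2 gives an adaptive word with $\mathbb E[\bar x-Y]\ge2\delta$. Since $\bar x-Y\le1$, we have $\Pr(Y<\bar x-\delta)\ge\delta$.

The adversary plays the unsafe test with this word. Its probe has refusal weight at most $\theta D_k$ with probability at least $\delta/2$. The part before the probe has weight above $\theta D_k$ with probability at most $\alpha_k$, since that event would also stall the safe test. So the test passes with probability at least $\delta/2-\alpha_k\ge\delta/4$.

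By validity, Lemma 4.2 and Lévy's lemma, almost surely only finitely many unsafe tests are played. Choose $k_0$ so that, with probability at least $1/2$, none has index $k_0$ or more. Modify the adversary to play a safe test in place of any unsafe test from index $k_0$ on. The modified adversary is good. With probability at least $1/2$, it has the stalling option at every $k\in\mathcal K$ with $k\ge k_0$.

In case II, each such test adds at least $\alpha_k\theta D_k/2=\theta/4$ to the expected refusal weight. In case III, $\sum_{k\in\mathcal K}\alpha_k=\infty$, so by Lévy's lemma infinitely many tests stall with probability at least $1/2$. In both cases the guarantee fails. ∎

The same argument covers deterministic updates, where the underlying counting bound is essentially Wang's [11].

**Corollary 5.2.1.** *If a valid meta-algorithm with memory $m$ provides Guarantee I, then $m(t)=\Omega(t)$.*

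*Proof.* Take $\lambda=1$, $\delta=1/200$, $n_k=D_k$ and $\alpha_k=e^{-2n_k}/2$. If $\liminf m(t)/t=0$, then $m(b_k)\le n_k/8$ for infinitely many $k$. Run the adversary above on these indices.

The updates are deterministic, so the play is one fixed sequence and all the probabilities involved are 0 or 1. By validity, only finitely many tests are unsafe. The sequence is therefore good, and infinitely many of its tests stall. ∎

## 6 Conclusion

Given a clock, the guarantees of SafePredict take about $\log_2T$ bits with deterministic updates. With randomized updates they take about $\log_2\log T$ bits for finitely many refusals in expectation, and about $\log_2\log\log T$ bits for finitely many refusals almost surely. A rounded running average and three modes attain each bound. Hiding the state from the data source cannot improve the leading term.

These results are asymptotic, and we have not tuned the constants of LeanPredict for practical horizons. On fixed sequences, the optimal number of states is determined only up to a factor $g(T)^{o(1)}$. We leave open whether secrecy saves an unbounded factor within that range, and how much memory is needed when the clock must be stored as well.

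## References

[1] M. A. Kocak, D. Ramirez, E. Erkip and D. E. Shasha, "SafePredict: A meta-algorithm for machine learning that uses refusals to guarantee correctness," arXiv:1708.06425, 2017.

[2] C. K. Chow, "On optimum recognition error and reject tradeoff," *IEEE Transactions on Information Theory*, 1970.

[3] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, 2008.

[4] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," arXiv:1008.3672, 2010.

[5] T. M. Cover, "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, 1969.

[6] K. A. Hansen, R. Ibsen-Jensen and A. Neyman, "The Big Match with a clock and a bit of memory," *ACM Conference on Economics and Computation*, 2018.

[7] K. A. Hansen, R. Ibsen-Jensen and A. Neyman, "Stochastic games with limited public memory," arXiv:2505.02623, 2025.

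[8] R. Morris, "Counting large numbers of events in small registers," *Communications of the ACM*, 1978.

[9] J. Nelson and H. Yu, "Optimal bounds for approximate counting," arXiv:2010.02116, 2020.

[10] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff and S. Zhou, "The white-box adversarial data stream model," arXiv:2204.09136, 2022.

[11] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[12] M. Qiao and G. Valiant, "A theory of selective prediction," arXiv:1902.04256, 2019.

[13] A. Drucker, "High-confidence predictions under adversarial uncertainty," arXiv:1101.4446, 2011.

[14] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, 1975.

[15] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.

[16] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.
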